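# Universal Bounds and Oracle Equivalence for Distance-Based Two Sample Tests of Network Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two groups of networks are often compared by a permutation $F$-test built from pairwise distances. Feng, Qiu and Miao (2021) obtained the asymptotic mean and variance of this statistic for equally dispersed groups whose distances have four moments. We show that, for a metric, the null and permutation moments can be controlled with no moment condition. An exact formula expresses the permutation variance through the areas of the sample triangles, and gives a sharp bound for every data set. For equal group sizes, the moment generating function is dominated by that of $\chi^2_1$ after an explicit correction. Under local alternatives, two moments suffice for the mean and three for the variance, and three cannot be lowered. We then pass from moments to distributions. Unless one network carries almost all the variation, the permutation distribution agrees asymptotically with the oracle null distribution if and only if two computable measures of the influence of a single network tend to zero. This criterion needs no moment or spectral condition, and the sample space may change with the sample size.

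**Key Words:** Object Data; Permutational Analysis of Variance; Self-normalization; Heron's Formula; Oracle Null Distribution.

## 1 Introduction

A sample of networks is often analyzed through its matrix of pairwise distances. The permutational analysis of variance of Anderson (2001) turns this matrix into an $F$-statistic. Its level is exact by exchangeability, but its critical value is random, and its power is harder to study.

Feng, Qiu and Miao (2021), henceforth FQM, applied this test to networks. Their Theorem 2 gives the asymptotic mean and variance of $F$ under the null hypothesis, under local alternatives and under permutation. It assumes that the squared distances have finite variance and that the within-group distances have the same law in both groups. They show that the permutation law approaches the oracle null law for Gaussian vectors under the Euclidean distance, and regard two moments as the most that can be obtained in general.

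More is known when the kernel has enough moments. Shinohara et al. (2020) derived an asymptotic null approximation for distance-based analysis of variance, and Minas and Montana (2012) fitted the exact permutation moments of Kazi-Aoual et al. (1995). For degenerate $U$-statistics there are Gaussian quadratic approximations (Huang et al., 2023; Liu et al., 2026) and sufficient conditions for consistent resampling in changing spaces (Wang and Xu, 2022; Barthel and Jentsch, 2026).

The moment-free results that we know concern sums. Efron (1969) and Pinelis (1994) dominated Student's and Hotelling's statistics under symmetry. Giné, Götze and Mason (1997) and Li et al. (2026) characterized the asymptotic normality of self-normalized sums. Hall (1990) and Janssen and Pauls (2003) gave necessary and sufficient conditions for resampling linear statistics. Hall's theorem, which has an exceptional case for extremely heavy tails, is the closest precedent for our Theorem 2.

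The $F$-statistic is a ratio whose numerator is an indefinite quadratic form in the labels. We prove two theorems about it. For metrics, Theorem 1 removes the symmetry assumption of FQM, removes the moment assumption from the permutation statements, and lowers it in the remaining ones. Theorem 2 determines when the whole permutation law is asymptotically correct. To our knowledge, the universal bounds and this criterion are new.

Section 2 describes the test. Section 3 contains the results and examples, and Section 4 discusses their limits. Proofs are in the Supplementary Text.

## 2 Method

### 2.1 Distance Metric

Let $d\ge0$ be a measurable symmetric function on a space of networks, with $d(x,x)=0$, and put $D=d^2$. We call $d$ a *metric* if it satisfies the triangle inequality. Examples are the $L^1$ distance between adjacency matrices and its sum with the Ipsen–Mikhailov distance, the "plus version" of FQM. Their product version is within a constant factor of the $L^1$ distance.

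### 2.2 Two Independent Sample Test

The networks $X_1,\dots,X_n$ form groups $A$ and $B$ of sizes $n_A,n_B\ge2$. Write

$$p=n_A/n,\qquad q=n_B/n,\qquad \gamma=(q-p)/\sqrt{pq},\qquad D_{ij}=D(X_i,X_j).$$

Let $S,S_A,S_B$ be the sums of $D_{ij}$ over all unordered pairs, over pairs in $A$, and over pairs in $B$. With $SS_T=S/n$ and $SS_W=S_A/n_A+S_B/n_B$, put

$$F=(n-2)\frac{SS_T-SS_W}{SS_W},\qquad T=(n-1)\frac{SS_T-SS_W}{SS_T}.$$

If $S=0$, set $F=T=1$. Since $F=(n-2)T/(n-1-T)$ increases with $T$, the two statistics define the same test. For discrete networks $F=+\infty$ with positive probability, so we state moments for $T$. The asymptotic moment statements also hold for $\min(F,n)$.

The symbols $P^*,E^*,\operatorname{var}^*$ refer to random labels with the networks held fixed.

## 3 Theoretical Properties of the Test

### 3.1 Assumptions

1. **Sampling.** The networks are independent, with law $P_A$ in group $A$ and $P_B$ in group $B$, and $p\to\lambda\in(0,1)$.
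2. **Relaxed triangle inequality.** For a fixed $\kappa$, $D(x,y)\le\kappa\{D(x,z)+D(z,y)\}$ for all $x,y,z$.

The space, the distance and both laws may depend on $n$. Assumption 2 holds for every metric and for both distances of FQM. Bounds involving unspecified constants $c,C>0$ are asserted for large $n$.

The *oracle null law* is the law of the statistic when both groups are drawn from $P_0=pP_A+qP_B$. We denote its expectation by $E_0$. Under $H_0:P_A=P_B$ it is the true null law.

Let $U=S/\binom n2$. There is a unique decomposition

$$D_{ij}=U+a_i+a_j-2G_{ij}\qquad(i\ne j)\tag{1}$$

in which $\sum_i a_i=0$ and $G$ is symmetric with zero diagonal and zero row sums. This is the $U$-centering of Székely and Rizzo (2014); see also Zhang (2026). Put $V=\gamma^2|a|^2+2\|G\|_F^2$ and

$$w_i=\frac{\sum_jD_{ij}}{S},\qquad h_i=\frac{\gamma^2a_i^2+4\sum_jG_{ij}^2}{V},$$

with $0/0=0$. The *leverage* $w_i$ is the share of the total variation that involves network $i$. The *influence* $h_i$ is, asymptotically, its share of the permutation variance. Their maxima are $w_{\max}$ and $h_{\max}$.

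### 3.2 Universal Properties of the Test Statistic

For three networks define

$$\mathcal H_{ijk}=2(D_{ij}D_{ik}+D_{ij}D_{jk}+D_{ik}D_{jk})-D_{ij}^2-D_{ik}^2-D_{jk}^2 .$$

For a metric, Heron's formula says that $\mathcal H_{ijk}$ is $16$ times the squared area of the plane triangle with these sides. In particular it is nonnegative. Put

$$\theta=\binom n3^{-1}\sum_{i<j<k}\frac{\mathcal H_{ijk}}{3U^2},\qquad 
\ell=\frac{n(n-1)}{(n-2)^2}\sum_i\Big(w_i-\frac2n\Big)^2,\qquad 
v_n=\frac{2n(n_A-1)(n_B-1)}{(n-3)n_An_B}.$$

If $S=0$, set $\theta=1$ and $\ell=0$. Note that $v_n\le2$, because $3n_An_B\le n(n-1)$.

Let $\mu$ be the mean of $D$ under $P_0\otimes P_0$. When $\mu<\infty$, define

$$g(x)=\int D(x,y)\,(P_B-P_A)(dy),\qquad \delta=\tfrac12\int g\,d(P_A-P_B),\qquad \tau^2=q\operatorname{var}_{P_A}g+p\operatorname{var}_{P_B}g .$$

Thus $\delta$ is the mean between-group value of $D$ minus the average of the two within-group means.

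**Theorem 1 (Universal properties of moments).** *Let $d$ be a metric and let Assumption 1 hold.*

*(a) For every data set, $E^*T=1$ and*

$$\operatorname{var}^*T=\gamma^2\ell+v_n(1-\ell-\theta)\le\max(\gamma^2,v_n).\tag{2}$$

*The value $\gamma^2$ is attained when all networks but one coincide. The value $v_n$ is attained when the data take two values, each $n/2$ times.*

*(b) For every data set, $P^*(|T-1|>x)\le2e^{-cx}$, where $c$ depends only on $\lambda$. If $n_A=n_B$ and $0\le t<1/2$, then*

$$E^*\exp\{\pm t(1-2n^{-1/2})(T-1)\}\le e^{-t}(1-2t)^{-1/2}=E\exp\{t(\chi_1^2-1)\}.\tag{3}$$

*(c) For arbitrary $P_A,P_B$ and every integer $k\ge1$,*

$$|E(E^*T^k)-E_0T^k|\le C_kn^{-1/4},$$

*where $C_k$ depends only on $k$ and $\lambda$.*

*(d) Under $H_0$, $ET=1$. If the metric space and the law are fixed and $0<\mu<\infty$, then*

$$\operatorname{var}T\to 2-\frac{2E\mathcal H_{123}}{3\mu^2}\in[0,2].$$

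*(e) Suppose $0<\mu<\infty$, and that $\delta/\mu$ and $\tau^2/\mu^2$ are $O(n^{-1/2})$. If $d^2/\mu$ is uniformly integrable in $n$ under $P_0\otimes P_0$, then*

$$E\,|T-2npq\,\delta/\mu|=o(\sqrt n).$$

*If $d^3/\mu^{3/2}$ is uniformly integrable, then also*

$$\operatorname{var}T=4npq\,\tau^2/\mu^2+o(\sqrt n).$$

With four moments, the limit in (d) equals $\{2\operatorname{var}D_{12}-4\operatorname{cov}(D_{12},D_{13})\}/\mu^2$, which is the null formula of FQM. Part (e) gives their formulas under the alternative, with $\tau^2$ in the role of their covariance gap. Part (c) extends their permutation statement to all moments and all alternatives.

For equal groups and $x\ge1$, (3) gives the explicit bound

$$P^*\{(1-2n^{-1/2})(T-1)\ge x-1\}\le\sqrt x\,e^{-(x-1)/2}.$$

The right side of (3) cannot be lowered, since $T$ is asymptotically $\chi_1^2$ for real data with finite variance. In this sense the real line is the extreme case among all metric spaces.

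### 3.3 Agreement with the Oracle Null Distribution

Let $\Delta_n$ be the Kolmogorov distance between the permutation law of $F$ and its oracle null law. The permutation and oracle $p$-values differ by at most $\Delta_n$, whichever hypothesis is true.

**Theorem 2 (Oracle equivalence).** *Let Assumptions 1 and 2 hold, and suppose $P(V=0)\to0$. All limits below are in probability.*

*(a) If $w_{\max}+h_{\max}\to0$, then $\Delta_n\to0$.*

*(b) If $\Delta_n\to0$, then $w_{\max}(1-w_{\max})\to0$.*

*(c) If $(1-w_{\max})^{-1}$ is bounded in probability, then*

$$\Delta_n\to0\quad\Longleftrightarrow\quad w_{\max}+h_{\max}\to0 .$$

The event $V=0$ means that every relabelling gives $F=1$. The hypothesis of (c) says that no single network carries almost all of $S$. The Kolmogorov distance is scale-free, so the theorem is also informative in high dimension, where $F$ may concentrate at $1$.

**Corollary 1.** *Let the space, $d$, $P_A$ and $P_B$ be fixed and satisfy Assumptions 1 and 2. Suppose that, under the limiting mixture, $D(x,y)$ is not almost everywhere of the form $f(x)+f(y)$.*

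*(a) $\Delta_n\to0$ in probability if $d$ is a metric with a finite second moment, or if $d$ has a finite fourth moment.*

*(b) Suppose that $d$ is a metric, $H_0$ holds, and $P\{d(X,o)>t\}$ is regularly varying with index $-\beta$ for some point $o$ and $0<\beta<2$. Then $\Delta_n$ does not tend to zero in probability.*

### 3.4 Examples

The examples are verified in Section S5. In each, $s$ is an independent fair sign.

**Example 1 (The mean and variance do not decide).** Take $H_0$ and equal groups. An observation is $(r,s,t)$, where $t$ is a uniform label, $r=1$ with probability $1/n$, and $r=n^{-1/2}$ otherwise. For distinct points let

$$D=r^2+r'^2-2\rho\,ss'rr',$$

with $\rho=1/4$ if $r=r'$ and $\rho=\sqrt{3/2}/4$ otherwise. Then $d$ is a metric for large $n$. Both $\operatorname{var}T$ and $\operatorname{var}^*T$ tend to $1/8$, yet $\Delta_n\not\to0$.

**Example 2 (The triangle inequality is needed in Theorem 1).** On pairs $(r,s)$ let $D=(r-r')^2(1+\varepsilon 1\{s\ne s'\})$, where $\varepsilon>0$ and $Er^2<\infty=Er^4$. Then $d$ is within a factor $\sqrt{1+\varepsilon}$ of a metric, but $\operatorname{var}^*T\to\infty$ under $H_0$.

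**Example 3 (Three moments are needed in Theorem 1(e)).** On the real line let $P_A$ be symmetric with $P_A(|x|>t)=t^{-\beta}$ for $t\ge1$, where $2<\beta<3$. Let $P_B$ be its shift by $n^{-1/4}$. Then $\delta$ and $\tau^2$ have order $n^{-1/2}$, but $\operatorname{var}T/\sqrt n\to\infty$.

**Example 4 (The hypothesis of Theorem 2(c) is needed).** On pairs $(r,s)$ let $P(r>t)=1/\log t$ for $t\ge e$. For distinct points let $D=\max(r,r')^2(2+s_-)$, where $s_-$ is the sign of the point with the smaller $r$, and $s_-=0$ for ties. Under $H_0$, both $w_{\max}\to1$ and $\Delta_n\to0$.

## 4 Conclusion and Discussion

For a metric, the normalization in $F$ makes its permutation law universally light-tailed. Outside one exceptional regime, two quantities computed in $O(n^2)$ operations decide whether that law is asymptotically the oracle law. When the criterion fails, the permutation test keeps its exact level, but its reference distribution does not approach any deterministic law in Kolmogorov distance.

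The identity in (2) holds for every $d$, and Theorem 2 covers the product distance of FQM. The other parts of Theorem 1 are proved only for metrics. We have not classified the regime in which one network dominates, and we do not claim that the rate in Theorem 1(c) is optimal.

## Supplementary Text

### S1 Representation of the Statistic

Put $\xi_i=(1\{i\in A\}-p)/\sqrt{pq}$. Then $\sum_i\xi_i=0$ and $\xi_i^2=1+\gamma\xi_i$. Direct calculation gives $T=-(n-1)\xi^\top D\xi/(2S)$. Inserting (1), we obtain

$$T=1+Q(\xi),\qquad Q=\frac{n-1}{S}\,Y,\qquad Y(x)=\gamma a^\top x+x^\top Gx,$$

with $Q=0$ if $S=0$.

Let $\eta_1,\dots,\eta_n$ be independent labels, each with the marginal law of a permuted $\xi_1$. For a multilinear polynomial, $\|\cdot\|$ denotes its $L^2$ norm under $\eta$, which is the Euclidean norm of its coefficients. Thus $\|Y\|^2=V$, and $h_iV$ is the contribution of the monomials containing $x_i$.

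Write $w(J)=\sum_{i\in J}w_i$, and similarly $h(J)$. Each $w_i$ and $h_i$ is at most $1$, and each family sums to at most $2$. Exchangeability within groups therefore gives, for a fixed index set $J$,

$$E\{w(J)+h(J)\}\le C|J|/n.\tag{S1}$$

**Lemma S1.** *Let $Y(x)=\gamma a^\top x+x^\top Gx$, with $a$ and $G$ centered as in (1). Under permutation, $E^*Y(\xi)=0$ and*

$$E^*Y(\xi)^2=\frac{n}{n-1}\gamma^2|a|^2+2c_n\|G\|_F^2,\qquad c_n=\frac{n^2v_n}{2(n-1)(n-2)}.$$

*Also $\|Y(\xi)\|_k+\|Y(\eta)\|_k\le Ck\|Y\|$ for $k\ge2$. There is a coupling with $\|Y(\xi)-Y(\eta)\|_2\le Cn^{-1/4}\|Y\|$.*

*Proof.* Group the terms by coincidences of indices and use the vanishing sums. The mean and the cross term are zero, and $E^*(a^\top\xi)^2=n|a|^2/(n-1)$. The coefficient of $2\|G\|_F^2$ is

$$E^*(\xi_1^2\xi_2^2-2\xi_1^2\xi_2\xi_3+\xi_1\xi_2\xi_3\xi_4)=\tfrac14E^*(\xi_1-\xi_2)^2(\xi_3-\xi_4)^2=c_n=1+O(1/n).$$

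We use the coupling of Hájek (1960). Order the indices at random. Let $\xi$ assign the first $n_A$ to $A$, and let $\eta$ assign the first $M$, where $M\sim\mathrm{Bin}(n,p)$ is independent.

Because of the centering, each homogeneous part of $Y$ is a multiple of a sum over the indices labelled $A$, or equally over those labelled $B$. Hence, for the part $Y_j$ of degree $j$,

$$E^*\{Y_j(\eta)\mid\xi\}=\rho_jY_j(\xi),\qquad 
\rho_j=E\Big[\frac{(M)_j}{(n_A)_j};M\le n_A\Big]+E\Big[\frac{(n-M)_j}{(n_B)_j};M>n_A\Big].\tag{S2}$$

Here $(m)_j$ is the falling factorial, and $\rho_j=1-O(n^{-1/2})$. Expanding $E^*\{Y_j(\eta)-Y_j(\xi)\}^2$ gives the coupling bound. The moment bound for $\eta$ follows from the Hoeffding and Hanson–Wright inequalities. It passes to $\xi$ by (S2) and Jensen's inequality. ∎

We record how centering acts. Let $K$ be a symmetric array on $m\ge4$ indices, with off-diagonal row sums $\varrho_i$. Its part with zero row sums is $K_{ij}-\alpha_i-\alpha_j$, where $(m-2)\alpha_i+\sum_j\alpha_j=\varrho_i$. Consequently

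$$|\alpha|\le\frac{|\varrho|}{m-2},\qquad \max_i|\alpha_i|\le \frac Cm\max_i|\varrho_i|,\qquad \sum_{i\ne j}(\alpha_i+\alpha_j)^2\le \frac{C|\varrho|^2}{m}.\tag{S3}$$

For an index set $R$, let $Y_R$ and $S_R$ be computed from the subsample $R$, keeping the same $\gamma$. Let $Y|_R$ be $Y$ with the variables outside $R$ set to zero.

**Lemma S2.** *From a sample of size $n$ or $n+1$ delete a set $J$, leaving $R$ with $|R|\ge\min(n_A,n_B)$. Then*

$$\|Y-Y|_R\|^2\le h(J)V,\qquad \|Y_R-Y|_R\|^2\le C\frac{|J|}n h(J)V,\qquad \{1-w(J)\}S\le S_R\le S .$$

*Proof.* The first and last bounds follow from the definitions. For the second, restrict (1) to $R$ and center again.

Centering $a|_R$ changes it by a vector of squared norm at most $|J|\sum_{j\in J}a_j^2/|R|$. The row sums of $G|_R$ are $\varrho_i=-\sum_{j\in J}G_{ij}$, so $|\varrho|^2\le|J|h(J)V$. Centering $G|_R$ subtracts $\alpha_i+\alpha_j$ from it, and changes $a$ by a further vector of norm at most $2|\alpha|$. Apply (S3). ∎

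**Lemma S3.** *The sample can be coupled with an i.i.d. sample from $P_0$, suitably reordered and with polynomial $Q'$, and with a variable $\zeta\ge0$, so that $E\zeta\le Cn^{-1/2}$ and*

$$\|Q-Q'\|\le C\sqrt\zeta\,\|Q\|\qquad\text{on }\{\zeta\le c\}.$$

*Proof.* The coupling is that of Chung and Romano (2013). Take i.i.d. sequences from $P_A$ and $P_B$. The first sample uses their first $n_A$ and $n_B$ terms. The second uses their first $M$ and $n-M$ terms, with $M\sim\mathrm{Bin}(n,p)$ independent.

The samples share a set $R$ of size $n-|M-n_A|\ge\min(n_A,n_B)$. Let $\zeta$ be the total leverage and influence of the unshared points, each computed in its own sample. These points lie in exchangeable groups of size at least $\min(n_A,n_B)$, so $E\zeta\le CE|M-n_A|/n$. Lemma S2 compares both $(Y,S)$ and $(Y',S')$ with $(Y_R,S_R)$, and the claim follows. ∎

### S2 Proof of Theorem 1

**Part (a).** Assume $S>0$. The decomposition (1) is orthogonal, and $\sum_jD_{ij}=(n-1)U+(n-2)a_i$. Therefore

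$$\sum_{i<j}D_{ij}^2=\binom n2U^2+(n-2)|a|^2+2\|G\|_F^2$$

and

$$\sum_{i<j<k}\mathcal H_{ijk}=\sum_i\Big(\sum_jD_{ij}\Big)^2-n\sum_{i<j}D_{ij}^2=3\binom n3U^2-2(n-2)|a|^2-2n\|G\|_F^2 .$$

Put $\hat a=(n-1)a/S$ and $\hat G=(n-1)G/S$. Then $\hat a_i=\frac{n-1}{n-2}(w_i-2/n)$, and the last identity becomes

$$\ell=\frac n{n-1}|\hat a|^2,\qquad 1-\ell-\theta=\frac{n^2\|\hat G\|_F^2}{(n-1)(n-2)}.\tag{S4}$$

Lemma S1 now gives $E^*T=1$ and the identity in (2).

For a metric, $\ell$, $\theta$ and $1-\ell-\theta$ are nonnegative and sum to one. This proves the inequality. The two stated configurations have $(\ell,\theta)=(1,0)$ and $(0,0)$.

**Part (b).** By (S4), $\|\hat G\|_F\le1$ and $\|Q\|\le C$. The tail bound follows from Lemma S1.

If $n_A=n_B$, then $Q(x)=x^\top\hat Gx$ and the $\eta_i$ are fair signs. Let $Z$ be a standard Gaussian vector, and let $|\hat G|$ be the entrywise absolute value. Expansion into monomials gives

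$$|E^*Q(\eta)^k|\le E(Z^\top|\hat G|Z)^k .$$

The first cumulant of $Z^\top|\hat G|Z$ is zero. For $j\ge2$, its $j$th cumulant is $2^{j-1}(j-1)!\operatorname{tr}|\hat G|^j$, which lies between $0$ and the $j$th cumulant $2^{j-1}(j-1)!$ of $\chi_1^2$. Thus $|E^*Q(\eta)^k|\le E(\chi_1^2-1)^k$, and summing over $k$ gives

$$E^*e^{\pm tQ(\eta)}\le Ee^{t(\chi_1^2-1)}.$$

With $m=|M-n/2|$ we have $Em\le\sqrt n/2$ and $Em^2=n/4$. Hence, for $n\ge4$,

$$1-\rho_2=\frac{4(n-1)Em-n}{n(n-2)}\le\frac2{\sqrt n}.$$

Now (3) follows from (S2) and Jensen's inequality, because its right side increases with $t$.

**Part (c).** Since $\|Q\|,\|Q'\|\le C$, Lemma S3 gives $E\|Q-Q'\|^2\le Cn^{-1/2}$. By Lemma S1 and the Cauchy–Schwarz inequality, the $k$th permutation moments of the two samples differ by at most $C_k\|Q-Q'\|$. The average permutation law of the second sample is the oracle null law.

**Part (d).** By exchangeability, $ET=1$ and $\operatorname{var}T=E\operatorname{var}^*T$. Choose a point $o$ such that $r=d(\cdot,o)$ has a finite second moment, and write $r_i=r(X_i)$.

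If $i$ is the vertex of a triangle nearest to $o$, then $\mathcal H_{ijk}\le4D_{ij}D_{ik}\le64r_j^2r_k^2$. So $\mathcal H_{123}$ is integrable. The law of large numbers for $U$-statistics gives $U\to\mu$ and $\theta\to E\mathcal H_{123}/(3\mu^2)$. Also

$$\max_i\sum_jD_{ij}\le\kappa\Big(n\max_ir_i^2+\sum_jr_j^2\Big)=o_P(n^2),\tag{S5}$$

so $w_{\max}\to0$ and $\ell\to0$. Apply bounded convergence to (2).

**Part (e).** Rescale so that $\mu=1$. Take $s=1$ for the first claim and $s=3/2$ for the second. Choose $o$ with $\int r^{2s}dP_0\le C$, and put

$$K(x,y)=\tfrac12\{r(x)^2+r(y)^2-D(x,y)\}.$$

The triangle inequality gives $|K(x,y)|\le r(x)r(y)$.

Let $U_A,U_B,U_{AB}$ be the within- and between-group averages of $D$, each at most $CU$. With $\hat\delta=U_{AB}-(U_A+U_B)/2$, we have

$$T=(2npq\,\hat\delta+qU_A+pU_B)/U,\qquad |T|\le Cn .$$

Replacing $D$ by $-2K$ does not change $\hat\delta$. Its Hoeffding decomposition is therefore $\hat\delta=\delta+L+W$, where $EW^2\le Cn^{-2}$ and

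$$L=\frac1{n_A}\sum_{i\in A}\{g(X_i)-P_Ag\}-\frac1{n_B}\sum_{i\in B}\{g(X_i)-P_Bg\},\qquad EL^2=\frac{\tau^2}{npq}.$$

The function $g$ differs from a constant by at most $Cr$. When $s=3/2$, Rosenthal's inequality thus gives $E|L|^3\le Cn^{-2}$.

Next truncate $D$ at a level $t$. The bounded part of $U$ has variance at most $Ct^2/n$. For the other part, use Hoeffding's representation of a $U$-statistic as an average of i.i.d. means, and the von Bahr–Esseen inequality. Its centered $s$th moment is at most $Cn^{1-s}E_0[D_{12}^s;D_{12}>t]$. Since $EU=1+O(1/n)$, uniform integrability yields

$$E|U-1|^s=o(n^{1-s}).$$

McDiarmid's inequality, applied to the bounded part, gives $P(U<1/2)\le e^{-cn}$.

Put $\omega=\min(1,|U-1|)$ and $\Gamma=T-2npq(\delta+L)$. On $\{U<1/2\}$ we have $|\Gamma|\le Cn(1+|L|)$, so this event contributes exponentially little. On its complement,

$$|\Gamma|\le C(1+n|W|+\sqrt n\,\omega+n|L|\omega).$$

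For $s=1$, this gives $E|\Gamma|=o(\sqrt n)$, and the first claim follows.

For $s=3/2$, both $E\omega^2$ and $E\omega^6$ are $o(n^{-1/2})$. By Hölder's inequality,

$$EL^2\omega^2\le(E|L|^3)^{2/3}(E\omega^6)^{1/3}=o(n^{-3/2}).$$

Hence $E\Gamma^2=o(\sqrt n)$, which proves the second claim.

**Passage to $\min(F,n)$.** We have $|\min(F,n)-T|\le C(1+T^2)/n$. In (c) and (d) this is negligible by (b). In (e), use $T^2/n\le C\{1+n\min(1,L^2)+|\Gamma|\}$, together with the bound on $EL^2$ for the mean and the bound on $E|L|^3$ for the variance. ∎

### S3 Proof of Theorem 2(a)

Limits of data-dependent quantities are in probability. Put $\varphi(t)=E^*\exp\{\mathrm itY(\eta)/\|Y\|\}$, with $\varphi=1$ if $Y=0$.

**Lemma S4.** *Suppose $P(V=0)\to0$. If $w_{\max}\to0$, then $S/s_n\to1$ for some constants $s_n$. If $h_{\max}\to0$, then $V/V_n\to1$ for some constants $V_n$, and $\varphi(t)-E\varphi(t)\to0$ for each $t$.*

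*Proof.* The Efron–Stein inequality states that $\operatorname{var}f\le\sum_iE|f-f_i|^2$ whenever $f_i$ does not depend on $X_i$. We compute $f_i$ from the sample without $X_i$.

Let $s_n$ be a median of $S$, and let $f$ be $\log(S/s_n)$ clipped to $[-1,1]$. Then $|f-f_i|\le Cw_i$, so $\operatorname{var}f\le CEw_{\max}\to0$. Since $0$ is a median of $f$, it follows that $f\to0$.

Write $-i$ for the complement of $\{i\}$. We have $\|Y|_{-i}\|^2=(1-h_i)V$ and, by Lemma S2,

$$\|Y_{-i}-Y|_{-i}\|\le C\sqrt{h_i/n}\,\|Y\|\le C(h_i+1/n)\|Y\|.$$

So the clipped logarithm of $V$ over its median changes by at most $C(h_i+1/n)$.

The same bound holds for $\varphi(t)$, with $C$ depending on $t$. Indeed, $Y(\eta)-Y|_{-i}(\eta)$ has conditional mean zero given the other labels. By Taylor's formula, removing it changes the characteristic function by at most $t^2h_i/2$. The remaining changes are controlled by the last display.

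Finally, $\sum_i(h_i+1/n)^2\le4h_{\max}+2/n$. ∎

Now assume $w_{\max}+h_{\max}\to0$. By Lemma S4, $\|Q\|/b_n\to1$ for some constants $b_n$. The conditional laws of $Y(\eta)/\|Y\|$ have second moment one. So every subsequence has a further subsequence along which they converge in probability to a nonrandom law $\nu$.

We use two published bounds. By Mossel, O'Donnell and Oleszkiewicz (2010, Theorem 2.1), the Kolmogorov distance between $Y(\eta)$ and $Y(Z)$ is at most $Ch_{\max}^{1/16}$. By Carbery and Wright (2001, Theorem 8), $P(|Y(Z)-x|\le\varepsilon\|Y\|)\le C\sqrt\varepsilon$ for all $x$. Together they show that $\nu$ has no atoms.

By Lemma S1, the permutation law of $(T-1)/b_n$ converges to $\nu$. By Lemma S3, the same holds for the sample from $P_0$. Averaging over that sample shows that the oracle law of $(T-1)/b_n$ also converges to $\nu$. Pólya's theorem gives $\Delta_n\to0$. ∎

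### S4 Proof of Theorem 2(b) and (c)

Assume $\Delta_n\to0$. We only use that the permutation law approaches some deterministic sequence of laws. It suffices to prove each conclusion along a further subsequence of an arbitrary subsequence.

**Step 1: a deterministic scale.** Choose $\varepsilon_n\to0$ so that the set $\mathcal X_n$ of samples with $V>0$ and $\Delta_n\le\varepsilon_n$ has probability tending to one. Pick one sample in $\mathcal X_n$, and let $b_n$ be its value of $\|Q\|$. Along a subsequence, its law of $Q(\xi)/b_n$ converges to some $\nu$. By Lemma S1, $\nu$ has finite moments $m_j$, with $m_1=0$ and $m_2=1$.

Every other sequence of samples in $\mathcal X_n$ has the same limit $\nu$, because its Kolmogorov distance from the chosen one is at most $2\varepsilon_n$. Lemma S1 and the Paley–Zygmund inequality give $P^*(|Q(\xi)|\ge c\|Q\|)\ge c$. Tightness therefore forces $\|Q\|/b_n$ to stay bounded. Another use of Lemma S1 gives, in probability,

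$$E^*\{Q(\eta)/b_n\}^j\to m_j\qquad(j\ge1).\tag{S6}$$

**Step 2: inserting influential networks.** Suppose that (b) fails. Along a subsequence there is $\varepsilon>0$ with $P(\varepsilon\le w_{\max}\le1-\varepsilon)\ge\varepsilon$. After renaming, we may take $A=\{1,\dots,n_A\}$ and assume

$$P(\varepsilon\le w_1\le1-\varepsilon)\ge\varepsilon/n .$$

Fix an even $k\ge4$. In this step, constants may depend on $k$ and $\varepsilon$. Let $R=\{k+1,\dots,n\}$. For $I\subset\{1,\dots,k\}$, put $Q_I=(n-1)Y_{R\cup I}/S_{R\cup I}$.

Call the subsample $R\cup I$ *good* if the first $k$ moments of $Q_I(\eta)/b_n$ are within $\varepsilon_n'$ of $m_1,\dots,m_k$. By (S1) and Lemma S2, $\|Q_I-Q\|=o_P(b_n)$. By (S6), we can therefore choose $\varepsilon_n'\to0$ so that each subsample is good with probability tending to one.

Define, as functions of the networks in $R$,

$$u(y)=\frac{\sum_{j\in R}D(y,X_j)}{S_R},\qquad \mathcal E=\{y:\varepsilon/2\le u(y)\le2/\varepsilon\},\qquad \pi=P_A(\mathcal E),$$

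with $\mathcal E$ empty if $S_R=0$.

Given $\varepsilon\le w_1\le1-\varepsilon$, the indices $2,\dots,n_A$ remain exchangeable. So $w_2+\dots+w_k\le\varepsilon/2$ with conditional probability $1-O(1/n)$. In that case $S_R/S$ and $\sum_{j\in R}D_{1j}/S$ both lie in $[\varepsilon/2,1]$, and hence $X_1\in\mathcal E$. Thus $E\pi\ge\varepsilon/(2n)$.

Suppose now that $X_i\in\mathcal E$ for all $i\in I$. Averaging Assumption 2 over $z=X_j$, $j\in R$, gives $D_{il}\le CS_R/n$ for $i,l\in I$. Hence

$$S_{R\cup I}/S_R=1+\sum_{i\in I}u(X_i)+O(1/n).\tag{S7}$$

Each $i\in I$ then has leverage at least $c$ in the subsample $R\cup I$, and at most $2/c$ indices can have this property. Let $\mathcal B$ be an event determined by this subsample and symmetric in its members from $A$. Exchangeability gives

$$P(\mathcal B,\ X_i\in\mathcal E\text{ for all }i\in I)\le Cn^{-|I|}P(\mathcal B).\tag{S8}$$

Taking $|I|=2$ and $\mathcal B$ the sure event shows that $E\pi^2\le Cn^{-2}$. By the Paley–Zygmund inequality, $P(\pi\ge c/n)\ge c$.

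Draw the networks in $R$ conditionally on $\pi\ge c/n$. Then draw $X_1,\dots,X_k$ independently from $P_A(\cdot\mid\mathcal E)$. Under this law, the probability that $R\cup I$ is not good is at most

$$Cn^{|I|}P(R\cup I\text{ is not good},\ X_i\in\mathcal E\text{ for all }i\in I),$$

which tends to zero by (S8). So for large $n$ there is a deterministic sample in which $X_1,\dots,X_k\in\mathcal E$ and all $2^k$ subsamples are good.

**Step 3: such samples cannot exist.** For this sample put $\tilde Y=(n-1)Y/(b_nS_R)$, and let $\tilde G$ be the matrix of its quadratic part. Since the full sample is good, $\|\tilde Y\|=O(1)$. Pass to a subsequence along which $u(X_i)\to u_i\in[\varepsilon/2,2/\varepsilon]$ and $\tilde G_{il}\to g_{il}$ for $i,l\le k$.

Write $\tilde Y_I=\tilde Y|_{R\cup I}$. Lemma S2 and (S7) give

$$E^*\tilde Y_I(\eta)^j\to m_j\Big(1+\sum_{i\in I}u_i\Big)^j\qquad(j\le k).\tag{S9}$$

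We first bound $m_k$ from above. The difference $\tilde Y_{\{1\}}-\tilde Y_\emptyset$ is $\eta_1$ times an affine function of the other labels. Its $L^k$ norm is therefore at most $C\sqrt k\,\|\tilde Y_{\{1\}}\|$, where $C$ depends only on $\lambda$. Minkowski's inequality and (S9) give

$$(1+u_1)m_k^{1/k}\le m_k^{1/k}+C\sqrt k(1+u_1).$$

Hence

$$m_k^{1/k}\le C(1+2/\varepsilon)\sqrt k.\tag{S10}$$

We next bound $m_k$ from below. Fix $I$ with $|I|=j\ge2$, and sum (S9) over $I'\subset I$ with signs $(-1)^{j-|I'|}$. The right side becomes $j!\,m_j\prod_{i\in I}u_i$.

On the left, only products of $j$ monomials that involve every index of $I$ survive. Such a product has mean zero if some index occurs only once. Each monomial has degree at most two. So each index of $I$ must occur exactly twice, and no other index can occur. Therefore

$$j!\,m_j\prod_{i\in I}u_i=\text{the coefficient of }\prod_{i\in I}x_i^2\text{ in }\Big(\sum_{i\ne l\in I}g_{il}x_ix_l\Big)^j .\tag{S11}$$

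Put $c_{il}=g_{il}/\sqrt{u_iu_l}$. The case $j=2$ gives $c_{il}^2=1/2$. The case $j=3$ gives $c_{il}c_{lm}c_{mi}=m_3/8$ for every triangle. After multiplying all $c_{il}$ by one common sign, the product around every triangle is positive. By triangulation, so is the product around every cycle.

Now take $j=k$. Each term in (S11) corresponds to a disjoint union of cycles and doubled edges. Since $k$ is even, each term equals $2^{-k/2}\prod_iu_i$. The Hamiltonian cycles alone contribute $k!\,2^k(k-1)!/2$ terms. Thus

$$m_k\ge2^{k/2-1}(k-1)!\,.$$

The law $\nu$ was fixed before $k$, so this contradicts (S10) for large $k$. Part (b) is proved.

**Step 4: the influences.** Under the hypothesis of (c), part (b) gives $w_{\max}\to0$. Then $S/s_n\to1$ by Lemma S4. With (S6) for $j=2$, this gives $V/V_n\to1$ for some constants $V_n$.

Let $X'$ be an independent copy of the sample. For $\sigma\in\{\pm1\}^n$, let $X^\sigma$ take $X_i$ or $X_i'$ according to $\sigma_i$. Put $f(\sigma)=V(X^\sigma)/V_n-1$. Since $V$ is a quadratic form in the $D_{ij}$, the function $f$ is a polynomial of degree at most four in $\sigma$.

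For uniform $\sigma$, $f(\sigma)\to0$ in probability. Bonami's inequality $E_\sigma f^4\le9^4(E_\sigma f^2)^2$ and the Paley–Zygmund inequality then imply $E_\sigma f^2\to0$ in probability. If $\sigma^i$ is $\sigma$ with coordinate $i$ reversed, Fourier expansion gives

$$\sum_iE_\sigma\{f(\sigma)-f(\sigma^i)\}^2\le16E_\sigma f^2 .$$

Let $V^{(i)}$ be computed after replacing $X_i$ by $X_i'$. Since $(X^\sigma,X^{-\sigma})$ has the law of $(X,X')$, we conclude that

$$\max_i|V^{(i)}/V-1|\to0.\tag{S12}$$

Let $i_0$ be the first index at which $h_i$ is maximal. Append $X'_{i_0}$ to the sample, and call the resulting polynomial $Y^+$. Given $X$, the new network is a fresh draw from $P_A$ or $P_B$. By exchangeability, its expected influence is at most $2/(n_A+1)+2/(n_B+1)$. Lemma S2 thus gives $\|Y^+-Y\|=o_P(\|Y\|)$.

Deleting $X_{i_0}$ from the enlarged sample and using Lemma S2 again, we get

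$$\sqrt{V^{(i_0)}}=\|Y^+|_{-i_0}\|+o_P(\|Y\|)=\{\sqrt{1-h_{\max}}+o_P(1)\}\sqrt V .$$

By (S12), $h_{\max}\to0$. Together with (a), this proves (c). ∎

### S5 Proof of Corollary 1 and Verification of the Examples

By (1), an average over distinct quadruples satisfies

$$\operatorname{ave}\,(D_{ik}-D_{il}-D_{jk}+D_{jl})^2\le\frac{64\|G\|_F^2}{n(n-1)}.\tag{S13}$$

For fixed laws, the left side converges to its mean under the limiting mixture, which may be infinite. This mean is positive unless $D$ is additive. So in Corollary 1, $V\ge cn^2$ with probability tending to one.

**Corollary 1(a).** Define $r$ and $K$ as in Section S2. As in (S5), $w_{\max}\to0$ and $\max_i|a_i|=o_P(n)$.

For a metric, $|K_{ij}|\le r_ir_j$. In general, $|K_{ij}|\le C(r_i^2+r_j^2)$. Under the respective moment conditions, both bounds give $\max_i\sum_jK_{ij}^2=o_P(n^2)$. The matrix $G$ is the centered version of $K$, so by (S3) the same holds for $G$. Hence $h_{\max}\to0$, and Theorem 2(a) applies.

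**Corollary 1(b).** Here $Er^2=\infty$. For each $t$,

$$\sum_ir_i\le nt+\Big(\#\{i:r_i>t\}\sum_ir_i^2\Big)^{1/2},$$

so $(\sum_i r_i)^2=o_P(n\sum_i r_i^2)$. Together with $|K_{ij}|\le r_ir_j$, this gives

$$w_{\max}=\frac{\max_i r_i^2}{\sum_ir_i^2}+o_P(1).$$

By Darling (1952), this ratio converges in distribution to a law on the open interval $(0,1)$. Apply Theorem 2(b). ∎

**Example 1.** Distances between points with the same $r$ equal $r\sqrt{2\pm1/2}$. The others equal $1\pm\rho n^{-1/2}+O(1/n)$, with $2\rho<\sqrt{3/2}$. The triangle inequality follows for large $n$.

The number $N$ of points with $r=1$ is asymptotically Poisson with mean one. For $i\ne j$ put $K_{ij}=\rho s_is_jr_ir_j$, and put $K_{ii}=0$. The row sums of $K$ are $r_iO_P(1)$ uniformly in $i$. By (S3), $\|G-K\|_F\to0$. Also

$$\frac S{n-1}=1+N+o_P(1),\qquad \|K\|_F^2=\frac{1+3N+N(N-1)}{16}+o_P(1)=\frac{(1+N)^2}{16}+o_P(1).$$

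So $\operatorname{var}^*T\to1/8$, and $\operatorname{var}T\to1/8$ by bounded convergence. On $\{N\ge1\}$ we have $w_{\max}=1/(1+N)+o_P(1)$. Theorem 2(b) shows that $\Delta_n\not\to0$.

**Example 2.** When $r_2,r_3,r_4$ are bounded and $s_3\ne s_4$, the contrast $D_{13}-D_{14}-D_{23}+D_{24}$ equals $\pm\varepsilon r_1^2+O(1+|r_1|)$. Its second moment is therefore infinite. By (S13), $\|G\|_F^2/n^2\to\infty$, while $U$ has a finite limit. Apply Lemma S1.

**Example 3.** Here $\delta=n^{-1/2}$ and $\tau^2=4n^{-1/2}\int x^2\,dP_A$. By the first claim of Theorem 1(e), $T/\sqrt n$ converges in probability to a positive constant.

Choose $0<\varepsilon<1/4$ with $\beta(1/2+\varepsilon)<3/2$. Consider the event that exactly one observation lies in $[n^{1/2+\varepsilon},2n^{1/2+\varepsilon}]$, and that the others have centered group sums at most $n^{3/4}$ in absolute value. Its probability is at least $cn^{1-\beta(1/2+\varepsilon)}$.

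On this event, $SS_T-SS_W=O(\sqrt n)$ and $SS_T\ge cn^{1+2\varepsilon}$, so $T=o(\sqrt n)$. Hence $\operatorname{var}T\ge cn^{2-\beta(1/2+\varepsilon)}$, which is of larger order than $\sqrt n$.

**Example 4.** Assumption 2 holds with $\kappa=3$. With probability tending to one, the largest $r$ exceeds the second largest by a factor $n^{10}$. Give that point index $1$. Then $w_1\to1$, and under permutation

$$T/\sqrt n=-\tfrac12\xi_1n^{-1/2}\sum_{j\ne1}s_j\xi_j+o_P(1).$$

By the central limit theorem for sampling without replacement, the permutation law converges to that of $\eta_1Z_1/2$, with independent factors and $p$ replaced by $\lambda$. This law is nonrandom and continuous. The null law has the same limit by averaging, so $\Delta_n\to0$.
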